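\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Proof of the Limit Laws\\for Eigenvalues and Singular Values\\of Products of Rectangular Complex Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burda, Jarosz, Livan, Nowak and Swiech gave two polynomial equations for the limiting mean distributions of the eigenvalues and singular values of a product of independent rectangular complex Gaussian matrices. We prove both by one short argument. The number of factors is any fixed integer, the ratios of the dimensions tend to arbitrary positive numbers, and the product has to be square only for the eigenvalues. We expand each characteristic polynomial in minors and show that its mean logarithm is determined, up to $O(\log N)$, by the mean squared volumes spanned by the columns of the product. The tools are the Cauchy--Binet formula, the concavity of the logarithm, and the average of $\log|\alpha+\ee^{\ii\theta}\beta|$ over a circle. No joint eigenvalue density, Hermitization, diagram counting or free probability is used.
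\end{abstract}

\section{Introduction and the Main Results}

\subsection{Introduction}

\subsubsection{Products of Rectangular Gaussian Matrices}

Fix an integer $L\geq1$ and numbers $\sigma_1,\ldots,\sigma_L>0$, and put $\sigma\equiv\sigma_1\cdots\sigma_L$. Let $\bA_1,\ldots,\bA_L$ be independent matrices, where $\bA_l$ has size $N_l\times N_{l+1}$ and IID centered circular complex Gaussian entries of variance $\tau_l\equiv\sigma_l^2/\sqrt{N_lN_{l+1}}$. We study
\begin{equation}\label{eq:PQ}
\bP\equiv\bA_1\bA_2\cdots\bA_L,\qquad \bQ\equiv\bP^\dagger\bP,
\end{equation}
in the thermodynamic limit
\begin{equation}\label{eq:limit}
N\equiv N_{L+1}\to\infty,\qquad N_l/N\to R_l\in(0,\infty).
\end{equation}
Thus $R_{L+1}=1$. Averages are written $\langle\ldots\rangle$. The mean spectral distribution of an $N\times N$ random matrix with eigenvalues $\lambda_a$ is $\langle N^{-1}\sum_a\delta_{\lambda_a}\rangle$, and the $M$--transform of a probability measure $\rho$ is
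\begin{equation}\label{eq:M}
M(z)\equiv\int\frac{z}{z-\lambda}\,\dd\rho(\lambda)-1 .
\end{equation}
For a measure spread over the plane, $M$ is not holomorphic, and we write $M(z,\overline z)$.

\subsubsection{Earlier Derivations}

Burda, Jarosz, Livan, Nowak and Swiech~\cite{BJLNS} obtained the limiting $M$--transform of $\bP$ by a formal summation of non--Hermitian planar diagrams, extending the square case of~\cite{BJW}. They obtained that of $\bQ$ from the multiplication law of free probability and the spectrum of the Wishart ensemble. The second equation had also been found by M\"uller~\cite{Muller}.

The most direct rigorous treatment of the eigenvalues known to us is that of Adhikari, Reddy, Reddy and Saha~\cite{ARRS}; see also~\cite{AB,IK,Zeng,QZ}. One computes the Jacobian of a generalized Schur decomposition, finds the joint density of the eigenvalues, and takes the limit in the resulting determinantal process. G\"otze, K\"osters and Tikhomirov~\cite{GKT} instead combine Hermitization, bounds on small singular values and free probability. The singular values are treated by separate arguments, based on asymptotic freeness, on resolvent estimates~\cite{AGT}, or on another exact joint density~\cite{AIK}.

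\subsubsection{Determinants and Volumes}

Our approach draws on the following earlier ideas. Fyodorov and Khoruzhenko~\cite{FK} computed $\langle|\det(z-\bX)|^2\rangle$ for unitarily invariant $\bX$. They noticed that its logarithm reproduces the expected eigenvalue distribution, and asked when the logarithm and the average may be exchanged. Han and Song~\cite{HS} justified the exchange for matrices with independent entries and a variance profile, a class which includes the block linearization used in~\cite{BJLNS}. Their method rests on a fourth--moment estimate and a concentration inequality.

The difficult half of the exchange is a lower bound. Dedieu and Shub~\cite{DS} used the coarea formula to bound the mean of $\log|\lambda_1\cdots\lambda_k|$, for the $k$ largest eigenvalues of an invertible unitarily invariant matrix, from below by the mean logarithm of the volume spanned by $k$ columns. Our Lemma~\ref{lem:lower} is an elementary substitute for their inequality, which loses $O(\log N)$ and allows singular matrices. The reduction step in its proof is a variant of the Hessenberg reduction of Gaussian matrices~\cite{KV,TV}.

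The law of Gaussian volumes goes back to Bartlett and is standard in the theory of Lyapunov exponents~\cite{Newman,Forrester}. Volumes, and ratios of consecutive coefficients of polynomials, are related to the $S$--transform in~\cite{Kargin,AFPU}. Bounds on log--determinants through principal minors, like those in section~\ref{s:SV}, are familiar from work on channel capacity~\cite{ZCL}. None of these results is assumed below.

\subsection{The Main Results}

\subsubsection{The Aim of the Paper}

We prove the two main equations of~\cite{BJLNS}, for all $L$ and all $R_l$, by a single self--contained argument. The limit laws are known, and the contribution is the proof. Its key step is an induction on the dimension, in which a column of a determinant is simplified by averaging over its phase.

\subsubsection{The Main Results of the Paper}

Write $y_+\equiv\max(y,0)$ and $r\equiv\min(R_1,\ldots,R_{L+1})\leq1$, and define
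\begin{equation}\label{eq:fg}
f(x)\equiv\sigma^2\sqrt{R_1}\,\prod_{l=1}^L\Big(1-\frac{x}{R_l}\Big)_+,\qquad g(x)\equiv\frac{1-x}{x}\,f(x),\qquad 0<x\leq1 .
\end{equation}

\begin{theorem}[Eigenvalues]\label{thm:P}
Let $N_1=N_{L+1}$. In the limit~\eqref{eq:limit}, the mean spectral distribution of $\bP$ converges weakly to the law of $\sqrt{f(\xi)}\,\ee^{\ii\theta}$, where $\xi$ and $\theta$ are independent and uniform on $(0,1)$ and $(0,2\pi)$. This law is supported on the disk $|z|\leq\sigma$ and has mass $1-r$ at zero. Its $M$--transform vanishes outside the disk, and for $0<|z|\leq\sigma$ it is the unique solution in $(-r,0]$ of
\begin{equation}\label{eq:mainP}
\prod_{l=1}^L\Big(\frac{M_{\bP}(z,\overline z)}{R_l}+1\Big)=\frac{|z|^2}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{theorem}[Singular values]\label{thm:Q}
In the limit~\eqref{eq:limit}, the mean spectral distribution of $\bQ$ converges weakly to a probability measure on $[0,\infty)$ whose $M$--transform satisfies
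\begin{equation}\label{eq:mainQ}
\sqrt{R_1}\,\frac{M_{\bQ}(z)+1}{M_{\bQ}(z)}\prod_{l=1}^L\Big(\frac{M_{\bQ}(z)}{R_l}+1\Big)=\frac{z}{\sigma^2},\qquad z\in\mathbb C\setminus[0,\infty).
\end{equation}
For $z<0$, $M_{\bQ}(z)$ is the unique solution in $(-r,0)$, and this determines the measure.
\end{theorem}

Both theorems come from estimates valid at every finite size. For $0\leq j<N$, let
\begin{equation}\label{eq:ab}
a_j\equiv\prod_{l=1}^L\tau_l\,(N_l-j)_+,\qquad b_j\equiv\frac{N-j}{j+1}\,a_j .
\end{equation}
These sequences are non--increasing. Since $\prod_l\tau_lN_l=\sigma^2\sqrt{N_1/N}$, in the limit~\eqref{eq:limit}
\begin{equation}\label{eq:ablimit}
a_{\lfloor xN\rfloor}\to f(x),\qquad b_{\lfloor xN\rfloor}\to g(x),\qquad 0<x<1 .
\end{equation}
With $H_N\equiv1+\frac12+\ldots+\frac1N$, we show that for all $z\neq0$ and $t>0$,
\begin{align}
\Big|\la\log|\det(z+\bP)|^2\ra-\sum_{j=0}^{N-1}\log\max(|z|^2,a_j)\Big|&\leq(L+1)H_N\qquad(\text{if }N_1=N),\label{eq:estP}\\
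\Big|\la\log\det(t+\bQ)\ra-\sum_{j=0}^{N-1}\log\max(t,b_j)\Big|&\leq LH_N .\label{eq:estQ}
\end{align}
The theorems follow on dividing by $N$ and differentiating.

\subsubsection{The Plan of the Paper}

Theorem~\ref{thm:P} is proved in \S\ref{ss:derP} and Theorem~\ref{thm:Q} in \S\ref{ss:derQ}. The appendix contains the calculus lemma which justifies the differentiation. The comments after each derivation are not needed for the proofs. They give convergence in probability and the behavior of the densities at zero, where the exponents stated in~\cite{BJLNS} have to be modified if some $R_l<1$. Section~\ref{s:concl} concludes.

\section{The Eigenvalues of the Product}

\subsection{Derivation}\label{ss:derP}

Until \S\ref{sss:limitP}, the dimensions $N_l$ and variances $\tau_l>0$ are arbitrary, and $n\equiv\min(N_1,\ldots,N_{L+1})$. The law of $\bP$ does not change when its columns are permuted or multiplied by phases, because this is true of $\bA_L$. Every logarithm averaged below has an integrable positive part, so its average exists in $[-\infty,\infty)$ and Fubini's theorem applies.

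\subsubsection{Removing One Dimension}

Let $\Gamma_m$ denote the squared length of a vector of $m$ IID complex Gaussians of variance $1$. It has the Gamma distribution of shape $m$, so that
\begin{equation}\label{eq:gamma}
\la\Gamma_m\ra=m,\qquad\la\log\Gamma_m\ra=H_{m-1}-\gamma\geq\log m-\frac1m,
\end{equation}
where $\gamma$ is Euler's constant and $H_0=0$. Follow the first coordinate vector through the product: put $x_{L+1}\equiv e_1$ and $x_l\equiv\bA_lx_{l+1}$. Then $x_1$ is the first column of $\bP$.

\begin{lemma}\label{lem:reduce}
(a) $\|x_1\|^2$ has the law of $\prod_l\tau_l\Gamma_{N_l}$, with independent factors.

(b) Let $n\geq2$. For $1\leq l\leq L+1$, let the columns of $\bB_l$ be an orthonormal basis of $x_l^\perp$, chosen as any measurable function of $(x_1,\ldots,x_L)$. Then $\bP'\equiv\bB_1^\dagger\bP\bB_{L+1}$ is independent of $(x_1,\ldots,x_L)$, and is a Gaussian product of the form~\eqref{eq:PQ} with dimensions $N_l-1$ and the same variances $\tau_l$.
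\end{lemma}

\begin{proof}
Take $l=L,\ldots,1$ in turn, and complete $x_{l+1}/\|x_{l+1}\|$ by a fixed rule to a unitary matrix $\bU_{l+1}$ having it as first column. Since $\bU_{l+1}$ depends only on $\bA_{l+1},\ldots,\bA_L$, the matrices $\bA_l\bU_{l+1}$ are independent and have the same laws as the $\bA_l$. Their first columns are the vectors $x_l/\|x_{l+1}\|$, which are almost surely non--zero. This gives (a).

These first columns determine $x_1,\ldots,x_L$ and are independent of the other columns. Hence, given $x_1,\ldots,x_L$, the restrictions of the $\bA_l$ to $x_{l+1}^\perp$ are still independent Gaussian maps, and the matrices $\bA_l'\equiv\bB_l^\dagger\bA_l\bB_{l+1}$ are independent with IID Gaussian entries of variance $\tau_l$. In the bases $(x_l/\|x_l\|,\bB_l)$, each $\bA_l$ is block upper triangular with lower diagonal block $\bA_l'$. Therefore $\bP'=\bA_1'\cdots\bA_L'$.
\end{proof}

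Let $V_k=V_k(\bP)$ be the squared volume spanned by the first $k$ columns of $\bP$, that is, the leading $k\times k$ minor of $\bQ$, with $V_0\equiv1$. For $\bB_{L+1}=(e_2,\ldots,e_N)$, projecting the other columns onto $x_1^\perp$ gives $V_k(\bP)=\|x_1\|^2V_{k-1}(\bP')$. By induction, for $k\leq n$,
\begin{equation}\label{eq:bartlett}
V_k\ \text{ has the law of }\ \prod_{j=0}^{k-1}\prod_{l=1}^L\tau_l\Gamma_{N_l-j},\ \text{ with independent factors.}
\end{equation}
For $n<k\leq N$ we have $V_k=0$, since $\bP$ has rank at most $n$, and also $a_n=0$. Using~\eqref{eq:gamma} and $\sum_{j<k}1/(N_l-j)\leq H_k\leq H_N$ for $k\leq n$, we obtain
\begin{align}
v_k\equiv\la V_k\ra&=a_0a_1\cdots a_{k-1}&&(0\leq k\leq N),\label{eq:meanV}\\
\la\log V_k\ra&\geq\log v_k-LH_N&&(0\leq k\leq n).\label{eq:logV}
\end{align}

\subsubsection{The Upper Bound}

For the rest of this section $N_1=N$, and $t\equiv|z|^2>0$. Write $\bP_{IJ}$ for the submatrix with rows $I$ and columns $J$, and expand
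\[
\det(z+\bP)=\sum_{I\subset\{1,\ldots,N\}}z^{N-|I|}\det\bP_{II}.
\]
Distinct terms are orthogonal, as one sees by changing the sign of a column which occurs in only one of them. If $|I|=k$, then $\bP_{II}$ has the same law as $\bP_{IK}$ with $K=\{1,\ldots,k\}$. By the Cauchy--Binet formula, $\sum_{|I|=k}|\det\bP_{IK}|^2=V_k$. Hence
\begin{equation}\label{eq:secondP}
\la|\det(z+\bP)|^2\ra=\sum_{k=0}^Nv_kt^{N-k}.
\end{equation}
The logarithm is concave and $\log(N+1)\leq H_N$, so
\begin{equation}\label{eq:upperP}
\la\log|\det(z+\bP)|^2\ra\leq\log\la|\det(z+\bP)|^2\ra\leq\log\max_k\big(v_kt^{N-k}\big)+H_N .
\end{equation}

\subsubsection{The Lower Bound}

We use Jensen's formula for a polynomial of degree one,
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|\alpha+\ee^{\ii\theta}\beta|\,\dd\theta=\log\max(|\alpha|,|\beta|).
\end{equation}
To \emph{erase} a column of a matrix means to replace it by zeros.

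\begin{lemma}\label{lem:erase}
Let $\bD$ be a deterministic matrix, and let $\bX$ be $\bP$ with a fixed, possibly empty, set of columns erased. Erasing a column of $\bD$, or a column of $\bX$, does not increase $\la\log|\det(\bD+\bX)|\ra$.
\end{lemma}

\begin{proof}
Multiply column $j$ of $\bX$ by $\ee^{\ii\theta}$, which preserves its law. The determinant becomes $\alpha+\ee^{\ii\theta}\beta$, where $\alpha$ is $\det(\bD+\bX)$ with column $j$ of $\bX$ erased, and $\beta$ is $\det(\bD+\bX)$ with column $j$ of $\bD$ erased. Average over $\theta$ and apply~\eqref{eq:jensen}.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\bD_w\equiv\diag(w,z,\ldots,z)$. For every $w\in\mathbb C$ and $1\leq k\leq n$,
\[
\la\log|\det(\bD_w+\bP)|^2\ra\geq\la\log V_k\ra+(N-k)\log t-H_N .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:erase} we may take $w=0$. We use induction on $k$, for all dimensions at once.

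For $k=1$, erase all the columns of $\bP$ but the first. The determinant becomes $[\bP]_{11}z^{N-1}$. Given $x_2$, the column $x_1=\bA_1x_2$ has IID Gaussian entries, so~\eqref{eq:gamma} gives $\langle\log|[\bP]_{11}|^2\rangle=\langle\log V_1\rangle-H_{N-1}$. This proves the claim.

For $k\geq2$, note that the hyperplanes $e_1^\perp$ and $x_1^\perp$ have at least $N-2$ dimensions in common. Choose their bases $\bB_{L+1}$ and $\bB_1$ with the same last $N-2$ vectors. Then $\bB_1^\dagger\bB_{L+1}=\diag(c,1,\ldots,1)$, where $c$ depends only on $x_1$. The matrix $\bD_0+\bP$ sends $e_1$ to $x_1$ and acts as $z+\bP$ on $e_1^\perp$. It is thus block triangular in the bases $(e_1,\bB_{L+1})$ and $(x_1/\|x_1\|,\bB_1)$, and
\[
|\det(\bD_0+\bP)|^2=\|x_1\|^2\,\big|\det\big(\bB_1^\dagger(z+\bP)\bB_{L+1}\big)\big|^2=V_1(\bP)\,\big|\det\big(\diag(cz,z,\ldots,z)+\bP'\big)\big|^2 .
\]
By Lemma~\ref{lem:reduce}, we may condition on $x_1$ and apply the induction hypothesis to $\bP'$, with $N-1$, $k-1$ and $w=cz$. The claim follows, because $\langle\log V_1(\bP)\rangle+\langle\log V_{k-1}(\bP')\rangle=\langle\log V_k(\bP)\rangle$ by~\eqref{eq:bartlett}.
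\end{proof}

Taking $w=z$ and using~\eqref{eq:logV}, we get
\begin{equation}\label{eq:lowerP}
\la\log|\det(z+\bP)|^2\ra\geq\log\big(v_kt^{N-k}\big)-(L+1)H_N
\end{equation}
for $1\leq k\leq n$. This also holds for $k=0$, by erasing all of $\bP$, and for $k>n$, where $v_k=0$. Finally, any non--increasing sequence $c_j\geq0$ satisfies
\begin{equation}\label{eq:max}
\max_{0\leq k\leq N}\big(c_0\cdots c_{k-1}\,t^{N-k}\big)=\prod_{j=0}^{N-1}\max(t,c_j),
\end{equation}
the maximum being attained at $k=\#\{j:c_j>t\}$. With $c_j=a_j$, the bounds~\eqref{eq:upperP} and~\eqref{eq:lowerP} prove~\eqref{eq:estP}.

\subsubsection{The Thermodynamic Limit}\label{sss:limitP}

The mean spectral distribution $\rho_N$ of $\bP$ is rotationally symmetric, since $\ee^{\ii\theta}\bP$ has the law of $\bP$. Averaging over the phase of $z$ with~\eqref{eq:jensen} gives
\[
F_N(t)\equiv\frac1N\la\log|\det(z+\bP)|^2\ra=\int\log\max(t,|\lambda|^2)\,\dd\rho_N(\lambda).
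\]
This is a convex function of $\log t$, with right derivative $tF_N'(t)=\rho_N(|\lambda|^2\leq t)$. By~\eqref{eq:ablimit}, \eqref{eq:estP} and Lemma~\ref{lem:diff} of the appendix,
\[
\rho_N(|\lambda|^2>t)\to m_f(t)\equiv\mathrm{Prob}\big(f(\xi)>t\big),\qquad t>0 .
\]
Together with the rotational symmetry, this is the weak convergence in Theorem~\ref{thm:P}.

The average of $z/(z-\lambda)$ over the phase of $\lambda$ is $1$ for $|\lambda|<|z|$ and $0$ for $|\lambda|>|z|$. Therefore $M_{\bP}(z,\overline z)=-m_f(|z|^2)$. As $R_1=1$, the function $f$ decreases strictly from $\sigma^2$ to $0$ on $[0,r]$ and vanishes on $[r,1]$. So the limit has mass $1-r$ at zero, and $m_f(t)=0$ for $t>\sigma^2$. For $0<t\leq\sigma^2$, the number $m_f(t)$ is the unique $x\in[0,r)$ with $f(x)=t$. The equation $f(-M_{\bP})=|z|^2$ is~\eqref{eq:mainP}, and Theorem~\ref{thm:P} is proved.\qed

\subsection{Comments}

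\subsubsection{The Density and Its Value at the Borderline}

For $0<|z|<\sigma$, the limiting density is $\pi^{-1}\dd M_{\bP}/\dd|z|^2$. The logarithmic derivative of~\eqref{eq:mainP} gives
\begin{equation}\label{eq:density}
\rho_{\bP}(z,\overline z)=\frac1{\pi|z|^2}\Big(\sum_{l=1}^L\frac1{R_l+M_{\bP}(z,\overline z)}\Big)^{-1}.
\end{equation}
As $|z|\uparrow\sigma$, it tends to $(\pi\sigma^2\sum_{l\leq L}1/R_l)^{-1}$, the value found in~\cite{BJLNS}.

\subsubsection{The Behavior of the Density at Zero}

Let $s\equiv\#\{l\leq L:R_l=r\}$. As $z\to0$, equation~\eqref{eq:mainP} gives $M_{\bP}+r\sim C|z|^{2/s}$ with $C>0$. By~\eqref{eq:density},
\[
\rho_{\bP}(z,\overline z)\sim\frac{C}{\pi s}\,|z|^{-2(1-1/s)} .
\]
If all $R_l\geq1$, then $s$ counts the ratios equal to $1$, and this is the exponent of~\cite{BJLNS}. The derivation there assumes $M_{\bP}\to-1$, which means that there is no mass at zero. If some $R_l<1$, one must count the smallest ratios instead.

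\section{The Singular Values of the Product}\label{s:SV}

\subsection{Derivation}\label{ss:derQ}

\subsubsection{The Two Bounds}

Now $N_1$ is arbitrary. For $t>0$, expand
\[
\det(t+\bQ)=\sum_{I\subset\{1,\ldots,N\}}t^{N-|I|}\det\bQ_{II}.
\]
Each $\det\bQ_{II}$ is non--negative and has the law of $V_{|I|}$. As in~\eqref{eq:upperP},
\begin{equation}\label{eq:upperQ}
\la\log\det(t+\bQ)\ra\leq\log\sum_{k=0}^N\binom Nkv_kt^{N-k}\leq\log\max_k\Big[\binom Nkv_kt^{N-k}\Big]+H_N .
\end{equation}
For the lower bound, fix $k\leq n$ and keep only the $\binom Nk$ terms with $|I|=k$. Their arithmetic mean is at least their geometric mean, so by~\eqref{eq:logV}
\begin{equation}\label{eq:lowerQ}
\la\log\det(t+\bQ)\ra\geq\log\Big[\binom Nkt^{N-k}\Big]+\la\log V_k\ra\geq\log\Big[\binom Nkv_kt^{N-k}\Big]-LH_N .
\end{equation}
The terms with $k>n$ in~\eqref{eq:upperQ} vanish, and $\binom Nkv_k=b_0\cdots b_{k-1}$. Thus~\eqref{eq:max}, with $c_j=b_j$, proves~\eqref{eq:estQ}.

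\subsubsection{The Thermodynamic Limit}

Let $\nu_N$ be the mean spectral distribution of $\bQ$. The function $N^{-1}\langle\log\det(t+\bQ)\rangle=\int\log(t+\lambda)\,\dd\nu_N(\lambda)$ is convex in $\log t$. By~\eqref{eq:ablimit}, \eqref{eq:estQ} and Lemma~\ref{lem:diff},
\[
\int\frac{t}{t+\lambda}\,\dd\nu_N(\lambda)\to1-m_g(t),\qquad t>0 .
\]
Here $m_g(t)$ is the unique $x\in(0,r)$ with $g(x)=t$, because $g$ decreases strictly from $\infty$ to $0$ on $(0,r]$ and vanishes on $[r,1]$.

The measures $\nu_N$ are tight, since their first moments $a_0$ are bounded. Every subsequential limit has $M(-t)=-m_g(t)$ for $t>0$. The $M$--transform of a measure on $[0,\infty)$ is holomorphic on $\mathbb C\setminus[0,\infty)$ and determines the measure, so there is only one such limit. For $z<0$, the equation $g(-M_{\bQ}(z))=-z$ reads
\[
\sigma^2\sqrt{R_1}\,\big(M_{\bQ}(z)+1\big)\prod_{l=1}^L\Big(\frac{M_{\bQ}(z)}{R_l}+1\Big)=zM_{\bQ}(z).
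\]
By the identity theorem, this holds on all of $\mathbb C\setminus[0,\infty)$. It excludes $M_{\bQ}(z)=0$, and so gives~\eqref{eq:mainQ}. Theorem~\ref{thm:Q} is proved.\qed

\subsection{Comments}

\subsubsection{The Behavior of the Density at Zero}

Let $p\equiv\#\{l\leq L+1:R_l=r\}$ and $u\equiv M_{\bQ}(z)+r$. Equation~\eqref{eq:mainQ} takes the form $u^ph(u)=-z$, with $h$ real analytic near $0$ and $h(0)>0$. Moreover, $u\downarrow0$ as $z\uparrow0$. Hence $u=\phi((-z)^{1/p})$, where $\phi$ is the local inverse of $u\mapsto uh(u)^{1/p}$. This holds for small $z<0$, and then by analytic continuation in a small disk slit along $[0,\infty)$.

Apply Stieltjes inversion to the Green's function $(1-r+u)/z$. It gives mass $1-r$ at zero. For $p=1$ there is no other mass near zero, while for $p\geq2$ there is a density
\[
\rho_{\bQ}(\lambda)\sim\frac{\phi'(0)}{\pi}\sin\Big(\frac\pi p\Big)\,\lambda^{-(p-1)/p},\qquad\lambda\downarrow0 .
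\]
If all $R_l\geq1$ and $s\geq1$ of $R_1,\ldots,R_L$ equal $1$, then $p=s+1$, and we recover the exponent $-s/(s+1)$ of~\cite{BJLNS}.

\subsubsection{Convergence in Probability}

The same bounds control the fluctuations. Let $Z$ be either $|\det(z+\bP)|^2$ or $\det(t+\bQ)$, and put $Y\equiv\log(Z/\langle Z\rangle)$. We have shown that $\langle Y\rangle\geq-(L+2)H_N$. Also $\langle Y_+\rangle\leq\langle\ee^Y\rangle=1$ (compare~\cite[Lemma~2.12]{HS}). Hence
\[
\langle|Y|\rangle\leq2+(L+2)H_N,\qquad\text{uniformly in }z\neq0\text{ and }t>0 .
\]
For smooth compactly supported $\varphi$, the eigenvalues of $\bP$ satisfy $\sum_a\varphi(-\lambda_a)=(4\pi)^{-1}\int\Delta\varphi(z)\log Z\,\dd^2z$. This sum therefore differs from its mean by $O(\log N)$ in $L^1$. For $\bQ$, the same is true of $\sum_a\varphi(\lambda_a)$ with $\varphi(\lambda)=\log\frac{t+\lambda}{1+\lambda}$. Differentiation in $t$ shows that the uniformly closed span of these functions contains $(1+\lambda)^{-j}$ for all $j\geq1$, and hence all continuous functions on $[0,\infty)$ vanishing at infinity. So in both theorems the empirical spectral distributions also converge weakly in probability.

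\section{Conclusions}\label{s:concl}

\subsection{Summary}

Both equations of~\cite{BJLNS} are statements about the mean squared volumes $v_k$. In each case, $-M$ is the limiting relative position $k/N$ of the largest term of a sum:
\[
\la|\det(z+\bP)|^2\ra=\sum_kv_k|z|^{2(N-k)},\qquad\la\det(t+\bQ)\ra=\sum_k\binom Nkv_kt^{N-k}.
\]
This also accounts for the resemblance between~\eqref{eq:mainP} and~\eqref{eq:mainQ} noted in~\cite{BJLNS}. Up to sign, the extra factor $(M+1)/M$ is the limit of the ratio $\binom N{k+1}/\binom Nk$. For $R$--diagonal operators, the corresponding relation is a theorem of Haagerup and Larsen~\cite{HL}.

\subsection{The Scope of the Method}

The entries must be complex for the phase average in Lemma~\ref{lem:erase}, and Lemma~\ref{lem:reduce} uses that they are Gaussian. The longer methods give information which ours does not, such as exact correlation functions~\cite{ARRS,AIK} and universality in the law of the entries~\cite{GKT,AGT}. We have not addressed the two conjectural proposals of~\cite{BJLNS}, namely the finite--size profile at the borderline and the extension of the above relation to all rotationally symmetric spectra.

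\appendix

\section{Differentiating the Estimates}

The following is a form of the standard fact that convergent convex functions have convergent derivatives.

\begin{lemma}\label{lem:diff}
For each $N$, let $c_0,\ldots,c_{N-1}\geq0$, and let $F_N(t)$, $t>0$, be a convex function of $\log t$. Suppose that $c_{\lfloor xN\rfloor}\to h(x)$ for $0<x<1$, where $h$ takes each positive value at most once, and that
\[
F_N(t)-\frac1N\sum_{j=0}^{N-1}\log\max(t,c_j)\to0\qquad\text{for every }t>0 .
\]
Then the right derivatives satisfy $tF_N'(t)\to1-m_h(t)$ for every $t>0$, where $m_h(t)$ is the Lebesgue measure of $\{x\in(0,1):h(x)>t\}$.
\end{lemma}

\begin{proof}
The function $m_h$ is continuous on $(0,\infty)$, and $K_N(t)\equiv N^{-1}\#\{j:c_j\leq t\}$ tends to $1-m_h(t)$ by dominated convergence. Let $t_1<t_2$. By convexity, the slope $(F_N(t_2)-F_N(t_1))/\log(t_2/t_1)$ lies between $t_1F_N'(t_1)$ and $t_2F_N'(t_2)$. By hypothesis, it differs by $o(1)$ from a number between $K_N(t_1)$ and $K_N(t_2)$. Hence
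\[
\limsup_{N\to\infty}t_1F_N'(t_1)\leq1-m_h(t_2),\qquad\liminf_{N\to\infty}t_2F_N'(t_2)\geq1-m_h(t_1).
\]
Let $t_2\downarrow t_1=t$ in the first inequality, and $t_1\uparrow t_2=t$ in the second.
\end{proof}

\end{document}
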